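# The Memory Needed to Estimate a Two-Community Stochastic Block Model in One Pass

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine the memory needed to estimate the parameters of a stochastic block model (SBM) of logarithmic degree. The model has two communities, independent uniform labels, and edge probabilities $a\log n/n$ and $b\log n/n$ with fixed $a>b>0$. Its edges arrive at independent uniform times and are read once. With $D=(a+b)/2$ and $\theta=(a-b)/(a+b)$, the optimal memory is $n^{\mu^*+o(1)}$ bits, where

$$\mu^*=\min_{\rho\ge0}\max\Big\{1-\rho\log\frac{eD\theta^4}{\rho},\ \frac12+2\rho\log\frac1\theta\Big\}.$$

Below this exponent, no algorithm can distinguish the SBM from an Erdős–Rényi graph. Above it, an estimator that grows trees along the stream is consistent in a neighborhood of the given parameters.

**Keywords:** stochastic block model; parameter estimation; streaming algorithm; memory lower bound; Fourier analysis

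## 1. Introduction

The stochastic block model is a standard benchmark for community detection. With two communities and edge probabilities $a\log n/n$ and $b\log n/n$, exact recovery of the labels has its threshold at $\sqrt a-\sqrt b=\sqrt2$ [2,3]. To use this criterion, or to tune a recovery algorithm, one first needs $a$ and $b$.

Zhao, Ye and Huang [1] proposed to separate this task from recovery. They estimate $(a,b)$ from the numbers of edges and triangles, and use the estimates to check the threshold and to tune an Ising sampler. Once the two counts are known, only a constant-size system remains to be solved. This raises the question of how cheap the whole estimation step can be. Writing down the labels takes about $n$ bits, whereas the parameters are two numbers.

In this article, we answer the question for the memory of an algorithm that reads the edges once, at random arrival times. For two communities with independent uniform labels, we find the exact exponent $\mu^*$ for every $a>b>0$. It lies strictly between $1/2$ and $1$, and it takes every such value inside the exact recovery region. Thus estimation always needs polynomially less memory than a list of the labels, but the saving can be an arbitrarily small power of $n$. The main result is the lower bound, which allows arbitrary encodings of the past and unlimited computation.

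Section 2 reviews earlier work. Section 3 defines the model and the exponent. Section 4 states the lower bound, and Section 5 gives the matching estimator. Conclusions are in Section 6 and proofs are in Section 7.

Throughout, logarithms are natural, $n$ is large, and "with high probability" means with probability $1-o(1)$. For an edge set $B$, $\partial B$ is its set of odd-degree vertices. We write $x_S=\prod_{u\in S}x_u$ and $\xi_B=\prod_{e\in B}\xi_e$. A function on $\{\pm1\}^n$ has the expansion $F=\sum_S\hat F(S)x_S$, and $\|F\|_2^2=\sum_S\hat F(S)^2$. For a random variable, $\|\cdot\|_q$ is the $L^q$ norm.

## 2. Related Works

Estimation of the SBM from short cycles was studied in [4], and the estimator of [1] is its triangle version at logarithmic degree. Yun, Lelarge and Proutiere [5] gave memory-limited recovery algorithms that read columns of the adjacency matrix. Garg et al. [6] proved memory–sample tradeoffs for several other planted problems.

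The closest lower bounds come from Max-Cut. Kapralov, Khanna and Sudan [7] showed that $\tilde\Omega(\sqrt n)$ bits are needed to distinguish a random bipartite graph from a random graph in a random-order stream. The survey [8] lists this as the best random-order bound. Kapralov and Krachun [9] obtained $\Omega(n)$ bits when the stream consists of a constant number of matchings, and Fei, Minzer and Wang [10] treated several passes. These bounds do not determine an exponent at logarithmic degree, where a constant-factor loss per unit of degree costs a power of $n$.

Several ideas used here come from this literature. We follow [9] in making the candidate edges public, tracking Fourier coefficients through successive rounds, and treating high degrees by Parseval's identity. Level inequalities for short messages go back to [12]. Growing components in arrival order, and the factorial that this produces, are analyzed by Chiplunkar et al. [11].

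In query models, noise is known to raise the complexity above $\sqrt n$ [13]. A fourth power of the edge correlation appears in the query algorithm of Wan and Xu [14]. To our knowledge, neither the exponent $\mu^*$ nor a matching memory lower bound has appeared before.

## 3. Stochastic Block Model and Streaming Estimation

**Definition 1** (SBM stream). Fix $D>0$ and $\theta\in[0,1)$, and let $d=D\log n$. The labels $x_1,\dots,x_n$ are independent and uniform in $\{\pm1\}$. Given the labels, each pair $uv$ is independently an edge with probability $\frac dn(1+\theta x_ux_v)$. Each edge receives an independent uniform arrival time in $[0,1]$. The resulting law is $P_{D,\theta}$.

Here $a=D(1+\theta)$ and $b=D(1-\theta)$. Under $P_{D,0}$ the graph is $G(n,d/n)$. We use independent labels, whereas [1] fixes communities of exactly equal size.

**Definition 2** (One-pass algorithm). A one-pass algorithm with memory $m$ reads the edges and their times in order of arrival, and keeps at most $m$ bits between consecutive edges. It has unlimited computation and free access to a random string independent of the input. Its output is a function of the final memory and this string.

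For $0<\theta<1$, define

$$\mu^*(D,\theta)=\min_{\rho\ge0}\max\Big\{1-\rho\log\frac{eD\theta^4}{\rho},\ \frac12+2\rho\log\frac1\theta\Big\},\tag{1}$$

with $0\log(1/0)=0$. The first term decreases until $\rho=D\theta^4$, and the second increases. There are therefore two phases:

1. If $D\theta^4(1+2\log\frac1\theta)\le\frac12$, then $\mu^*=1-D\theta^4$.
2. Otherwise $\mu^*=\frac12+2\rho\log\frac1\theta$, where $\rho\in(0,D\theta^4)$ solves $\rho\log(eD\theta^2/\rho)=\frac12$.

The function $\mu^*$ is continuous, is non-increasing in both arguments, and takes values in $(1/2,1)$. It tends to $1/2$ as $D\to\infty$ with $\theta$ fixed. It tends to $1$ as $\theta\to0$ with $D\theta^2$ fixed.

For example, $(a,b)=(16,4)$ gives $\mu^*\approx0.614$, while $(a,b)=(440,360)$ gives $\mu^*=0.96$. Both pairs have $\sqrt a-\sqrt b\approx2$, so they are almost equally far above the recovery threshold.

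## 4. Memory Lower Bound for Parameter Estimation

**Theorem 1.** Fix $D>0$, $0<\theta<1$ and $\mu<\mu^*(D,\theta)$. For every one-pass algorithm with memory $n^\mu$, the total variation distance between the laws of its output under $P_{D,\theta}$ and $P_{D,0}$ tends to zero.

The theorem also covers algorithms that see a random order without arrival times. Since $\mu^*$ is non-increasing in $\theta$, the triangle inequality gives the following consequence.

**Corollary 1.** Under the assumptions of Theorem 1, no one-pass algorithm with memory $n^\mu$ distinguishes $P_{D,\theta}$ from $P_{D,\theta'}$ with non-vanishing advantage, for any fixed $\theta'\in[0,\theta)$. In particular:

1. No such algorithm estimates $a-b$ consistently on a neighborhood of $(a,b)$.
2. If $\sqrt a-\sqrt b>\sqrt2$, no such algorithm distinguishes the model from one of the same average degree in which exact recovery is impossible.

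The proof starts from the expansion of the likelihood ratio over subgraphs with even degrees. In arrival order, such a subgraph describes particles that are created in pairs, hop along edges, and annihilate in pairs.

Consider two particles that each make $r$ hops. With memory $s$, the first has about $s$ usable final positions. Given that position, the second has at most $\min\{s,d^r/r!\}$ positions. The closing edge is present with probability about $1/n$, and the squared signal is $\theta^{4r}$. The total is small when

$$\theta^{4r}\,\frac sn\,\min\Big\{s,\frac{d^r}{r!}\Big\}\ll1\quad\text{for all }r,$$

which gives (1). The proof justifies this count for arbitrarily many particles and arbitrary adaptive encodings. Its main tool is a potential that takes a high moment over some particles and a weighted sum over the others.

## 5. Parameter Estimation Based on Growing Trees

The estimator has constants $\rho,\zeta>0$ and $\eta\in(0,1)$. Put $r=\lfloor\rho\log n\rfloor$, $R=\lceil n^\zeta\rceil$ and $T=1-\eta$. We may assume $\mu<1$.

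**Algorithm 1** Tree-growing estimator with memory $n^\mu$.

1. Make vertices $1,\dots,R$ the roots of a forest. Call the other vertices *free*, and let $n_f$ be their current number.
2. Suppose an edge arrives before time $T$ and joins a forest vertex of depth less than $r$ to a free vertex. Attach the free vertex with probability $(1-\eta)n/n_f$. Stop growing if the forest reaches $n^\mu/\log^2n$ vertices.
3. At time $T$, let $U_o$ be the set of depth-$r$ vertices in tree $o$.
4. Count the edges arriving after $T$. Let $E$ be their number, and let $Z$ be the number that lie inside some $U_o$.
5. Set
$$Z_0=E\,\frac{\sum_o\binom{|U_o|}2}{\binom n2},\qquad \hat\theta=\Big(\frac Z{Z_0}-1\Big)_+^{1/(2r)},\qquad \hat D=\frac{2E}{\eta n\log n},$$
with $\hat\theta=0$ if $Z_0=0$. Output $\hat a=\hat D(1+\hat\theta)$ and $\hat b=\hat D(1-\hat\theta)$.

**Theorem 2.** Fix $D>0$, $0<\theta<1$ and $\mu>\mu^*(D,\theta)$. The constants can be chosen so that Algorithm 1 has memory $n^\mu$ and is consistent at every parameter point in a neighborhood of $(D,\theta)$. Moreover, a threshold on $\hat\theta$ distinguishes $P_{D,\theta}$ from $P_{D,0}$ with error tending to zero.

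## 6. Conclusions

We found the one-pass memory exponent of parameter estimation in the two-community SBM of logarithmic degree. It limits how far the separation of estimation from recovery in [1] can reduce memory. It also shows that storing trees is optimal up to a factor $n^{o(1)}$ among all encodings. The results do not cover three or more communities, exactly balanced labels, or several passes.

## 7. Proof of Main Theorems

### 7.1. Proof of Theorem 1

We may assume $\mu>1/2$. By continuity, choose $D_1>D$, $\theta_1\in(\theta,1)$ and $\mu_1$ with $\mu<\mu_1<\mu^*(D_1,\theta_1)$. Choose $\alpha\in(0,1/2)$ with $D(1+3\sqrt\alpha)<D_1$. Then choose, in this order, a small $\nu>0$, a large integer $q$, and a small $\varepsilon>0$. Put

$$s=n^{\mu_1},\quad K=\lceil n^\varepsilon\rceil,\quad J=K\lceil n^\mu\rceil,\quad J_1=3KJ,$$

$$\Delta=\frac{D_1\log n}K,\quad\chi=n^{-3/q},\quad\sigma=2-2\nu,\quad c=\lceil3/\varepsilon\rceil.$$

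In particular, $J_1\le n^{-3\nu}s$ and $K^2\ll1/\chi\ll n^{\nu/10}$. Constants may depend on all fixed parameters, but the implied constants in exponents of $n$ do not depend on $\nu,q,\varepsilon$.

**Lemma 1.** Let the $\xi_e$ be finitely many independent mean-zero variables with $|\xi_e|\le1$.

1. For $h\ge2$, $\|\sum_Bc_B\xi_B\|_h^2\le\sum_B(h-1)^{|B|}c_B^2$.
2. If $M$ takes at most $e^{J_1}$ values and $1\le m\le J_1$, then $\|\sum_{|B|=m}\mathbb E[\xi_B\mid M]^2\|_q\le(CJ_1)^m/m!$.

**Proof.** For uniform signs, part 1 is Bonami's inequality [15]. Each $\xi_e$ is a conditional expectation of a uniform sign, so Jensen's inequality gives the general case.

For part 2, fix a value of $M$ of probability $e^{-y}$. Put $c_B=\mathbb E[\xi_B\mid M]$ and $W=\sum_{|B|=m}c_B^2$. Hölder's inequality and part 1 give $W\le e^{y/h}(h-1)^{m/2}\sqrt W$. With $h=2+y/m$, we get $W\le e^{2m}(1+y/m)^m$. Finally, $\Pr(y>J_1+u)\le e^{-u}$, so $\|m+y\|_{qm}\le CJ_1$. □

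**Rounds.** Let $p$ solve $1-(1-p)^K=d/(\alpha n)$. Take independent graphs $\mathcal C_1,\dots,\mathcal C_K\sim G(n,p)$, independent of the labels. Split $[0,1]$ into consecutive intervals with lengths proportional to $(1-p)^{t-1}$.

An edge of $\mathcal C_t$ that occurs in no earlier graph receives a uniform time in interval $t$, and we set $\theta_e=\theta$. Every other edge has $\theta_e=0$ and is not shown to the algorithm. Retain each edge $e=uv$ independently with probability $\alpha(1+\theta_ex_ux_v)$. The retained timed edges have law $P_{D,\theta}$. Setting all $\theta_e=0$ gives $P_{D,0}$.

Call round $t$ *bad* if $\mathcal C_t$ has any of the following:

- a cycle;
- a component with more than $c$ edges;
- more than $(1+1/\log n)n^2p/2$ edges;
- more than $n^2p/\sqrt K$ non-isolated edges.

The first two events have probabilities $O((np)^3)$ and $O(n(enp)^{c+1})$. For the last two, apply Chebyshev's inequality to the numbers of edges and two-edge paths, whose variances are $O(n)$. Each probability is $o(1/K)$. We set $\theta_e=0$ throughout bad rounds, which changes the planted law by $o(1)$.

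The graphs, the times and the random string are the *public data*. Let $M_t$ be the memory after round $t$. All expectations in this subsection are under the null law. Put

$$\xi_e=\frac{\mathbf 1[e\text{ retained}]-\alpha}{1-\alpha},\qquad g_t(x)=\mathbb E\Big[\prod_{uv\in\mathcal C_t}(1+\theta_{uv}\xi_{uv}x_ux_v)\ \Big|\ \text{public},M_1,\dots,M_t\Big].$$

Then $g_t(x)$ is the likelihood ratio of $M_t$ given $M_{t-1}$, the public data and the labels $x$. With $F_t=g_1\cdots g_t$, it suffices to prove that $\hat F_K(\emptyset)\to1$ in probability.

**Matchings.** In a good round, choose a uniform nonempty edge subset in every component with at least two edges. Split this subset, uniformly at random, into edge-disjoint paths whose endpoints are all distinct. Replace each path by a *long edge* between its endpoints, and let its $\xi_e$ be the product along the path. The long edges and the isolated, or *short*, edges form a matching $\mathcal N_t$. In a bad round let $\mathcal N_t=\emptyset$. *Mark* each edge of $\mathcal N_t$ independently with probability $1/K$. Add these choices to the public data.

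Let $\mathcal F_t$ contain the random string and all data of rounds up to $t$. Let $\mathcal H_t$ be generated by $\mathcal F_{t-1}$, the public data of round $t$, the $\xi_e$ on its marked edges, and $M_t$. Define $w_t(B)=\mathbb E[\xi_B\mid\mathcal H_t]$ for unmarked $B\subseteq\mathcal N_t$, and $w_t(B)=0$ otherwise.

We sometimes reveal more. Let $U\subseteq\mathcal N_t$ contain the marked edges and be chosen independently of the $\xi_e$. For $B\cap U=\emptyset$, put $w_t^U(B)=\mathbb E[\xi_B\mid\mathcal H_t,U,(\xi_e)_{e\in U}]$. For $B'\subseteq U$, Jensen's inequality gives

$$|w_t(B\cup B')|^\sigma\le\mathbb E\big[|\xi_{B'}|^\sigma|w_t^U(B)|^\sigma\mid\mathcal H_t,U\big],\tag{2}$$

and the same holds with exponent $2$. Condition on $\mathcal F_{t-1}$, the public data, $U$ and $(\xi_e)_{e\in U}$. For $m\le J_1$, Lemma 1 and Hölder's inequality give

$$\Big\|\sum_{|B|=m}w_t^U(B)^2\Big\|_q\le\frac{(CJ_1)^m}{m!},\qquad\Big\|\sum_{|B|=m}|w_t^U(B)|^\sigma\Big\|_q\le\frac{(Cn^\nu J_1)^m}{m!}.\tag{3}$$

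Define $X_e=|\xi_e|^\sigma$ on short edges, $X_e=4^c$ on long edges, and $X_e=0$ on all other pairs. These variables are independent of $\mathcal F_{t-1}$, and $X_e\ge\alpha^2$ on $\mathcal N_t$.

**Lemma 2.** There are i.i.d. variables $\tilde X_e\in[0,4^c]$, with $n\mathbb E\tilde X_e^m\le\Delta$ for $1\le m\le q$, that have the following property. Every monomial in at most $qJ_1$ distinct variables has expectation under $X$ at most its expectation under $\tilde X$. Also, any $k\le qJ_1$ given pairs all lie in $\mathcal N_t$ with probability at most $(2p)^k$.

**Proof.** Given its numbers of short and long edges, $\mathcal N_t$ is uniform by symmetry. Expose the specified pairs successively. Since $qJ_1=o(n)$, each is short with conditional probability at most $\bar p$, and long with conditional probability at most $2\bar p/\sqrt K$, where $\bar p=(1+o(1))p$.

Let $\tilde X_e$ take the values $1$, $(\alpha/(1-\alpha))^\sigma$ and $4^c$ with probabilities $\alpha\bar p$, $(1-\alpha)\bar p$ and $2\bar p/\sqrt K$, and let it be zero otherwise. Then $n\mathbb E\tilde X_e^m\le(d/K)(1+3\sqrt\alpha+o(1))\le\Delta$. □

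**Histories.** Let $Q$ project onto Fourier degrees at most $J$, and let

$$R_{t_0}\varphi=\text{the constant coefficient of }Qg_K\,Qg_{K-1}\cdots Qg_{t_0+1}\varphi.$$

Fix an $\mathcal F_{t_0}$-measurable $\varphi$ that is homogeneous of degree $2i\le J$ and has $\|\varphi\|_2\le1$. Through Lemma 7, expectations are conditional on $\mathcal F_{t_0}$.

A *history* is a sequence of particle sets $S_{t_0},\dots,S_K=\emptyset$, each of size at most $J$, with

$$S_t=S_{t-1}\triangle\partial(A_t\cup B_t),\qquad A_t\cup B_t\subseteq\mathcal N_t.$$

The edges of $A_t$ have both ends in $S_{t-1}$ and are called *annihilations*. An edge of $B_t$ has one end in $S_{t-1}$ (a *hop*) or none (a *creation*). A history with $j$ annihilations and $|S_{t_0}|=2i$ has $j-i$ creations. It has at most $2j$ particles at any time and uses at most $3j$ edges per round. Also $j\le KJ$.

Expand $R_{t_0}\varphi$ over edge subsets of the graphs $\mathcal C_t$. Multiply each term by the indicator that its subsets were the ones chosen in the non-isolated components it uses, and divide by the probability of this event. Do the same for the event that its annihilations are marked and its other edges are unmarked.

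Given the public data, the messages and the marked $\xi_e$, different rounds are independent. Consequently $R_{t_0}\varphi-\hat\varphi(\emptyset)$ is a conditional expectation of $\sum_{j\ge\max(i,1)}f_j$, where

$$f_j=\sum_{\text{histories with }j\text{ annihilations}}\hat\varphi(S_{t_0})\prod_t\lambda_t(A_t,B_t)\,\xi_{A_t}\,w_t(B_t).$$

The coefficients $\lambda_t$ depend only on public data up to round $t$. They vanish unless $A_t$ is marked and $B_t$ is unmarked, and they satisfy

$$0\le\lambda_t(A,B)\le K^{|A|}(1-1/K)^{-|B|}\,\theta^{|A|+|B|}\,2^{c\,\#\{\text{long edges of }A\cup B\}}.$$

Fix $j\ge1$. For a history or an initial segment of one, let $\ell$ be its number of hops and $L$ its number of long edges. Define

$$\operatorname{wt}=\hat\varphi(S_{t_0})^2\,4^{cL}\prod_t|w_t(B_t)|^\sigma,\qquad V_j=\sum_{\text{histories with }j\text{ annihilations}}\theta^{2\ell}\operatorname{wt}.$$

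We also define functions $m_t$ that vanish on sets of size greater than $2j$. On the other sets, put $m_{t_0}(S)=\chi^{|S|}$ and

$$m_t(S)=\sum_B\chi^{2\operatorname{cr}(B)}|w_t(B)|^{2\nu}\psi_t(S\triangle\partial B),\qquad\psi_t(S)=\max_{S'\cap S=\emptyset}\chi^{|S'|}m_{t-1}(S\cup S').$$

Here every edge of $B$ meets $S$, and $\operatorname{cr}(B)$ counts those contained in $S$.

**Lemma 3.** $\mathbb E|f_j|\le n^{O(j/q)}(\mathbb EV_j)^{1/2}\|m_K(\emptyset)\|_q^{1/2}$.

**Proof.** Give each initial pair, creation and annihilation an extra factor $\chi$. This multiplies $f_j$ by $\chi^{2j}$. Let $f_t(S,k)$ be the resulting sum over initial segments that reach $S$ with $k$ annihilations and never exceed $\min(J,2j)$ particles. Then

$$f_t(S,k)=\sum_B\chi^{\operatorname{cr}(B)}w_t(B)\sum_A\chi^{|A|}\lambda_t(A,B)\,f_{t-1}\big(S\triangle\partial(A\cup B),k-|A|\big)\,\xi_A.$$

Write the inner sum as $\sum_Ac_A\xi_A$, and put $h=\lceil K\log n\rceil$. Let $\Theta_t$ be the maximum, over $(S,B,k)$, of

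$$\Big|\sum_Ac_A\xi_A\Big|\Big/\Big(\sum_Ah^{|A|}c_A^2\Big)^{1/2},$$

with $0/0=0$. There are $n^{O(j)}$ indices, and the $c_A$ do not depend on the $\xi_e$ of round $t$. Lemma 1 gives $\mathbb E[\Theta_t^h\mid\mathcal F_{t-1}]\le n^{O(j)}$. Hence $\|\prod_t\Theta_t\|_h\le e^{O(j)}$.

Let $V_t(S,k)$ be the sum over the same segments with weights $\hat\varphi(S_{t_0})^2\prod h^{|A|}\lambda^2|w(B)|^\sigma$. We claim that

$$f_t(S,k)^2\le(\Theta_{t_0+1}\cdots\Theta_t)^2\,V_t(S,k)\,m_t(S).$$

This holds at $t_0$. For the induction step, use $\Theta_t$ on the inner sum and bound $\chi^{2|A|}m_{t-1}$ by $\psi_t$. Then apply Cauchy–Schwarz over $B$, with $|w|=|w|^{\sigma/2}|w|^\nu$.

A history has at most $2jK$ hops, so $V_K(\emptyset,j)\le(ChK^2)^jV_j$. Hölder's inequality finishes the proof. □

**Lemma 4.** $\|m_K(\emptyset)\|_q\le n^{O(j/q)}$.

**Proof.** We track $\sum_Sm_t(S)^q$, which is initially at most $2$. Note that

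$$\sum_S\psi_t(S)^q\le(1+\chi^q)^{2j}\sum_Sm_{t-1}(S)^q.$$

At most $j$ matching edges lie inside $S$. Thus the sum over the creation set $B^c$, with weight $\chi^{2|B^c|}$, is at most $(1+\chi)^j$ times the maximum with weight $\chi^{|B^c|}$. Bound the $q$th power of this maximum by the sum of $q$th powers. Since $\sum_{B^c}\chi^{q|B^c|}\le e^{1/n}$ over all sets of pairs, it suffices to show, for fixed $B^c$, that

$$\mathbb E\Big[\sum_{|S|\le2j}\Big(\sum_H|w_t(H\cup B^c)|^{2\nu}\psi_t(S\triangle\partial H)\Big)^q\ \Big|\ \mathcal F_{t-1}\Big]\le(1+3np)^{2j}\sum_S\psi_t(S)^q.\tag{4}$$

Here $S$ is disjoint from $\partial B^c$, and $H$ ranges over sets of hops into $S$.

Order $S$ as $(u_1,\dots,u_k)$, and let $\psi_t$ vanish on lists with repetitions. Expand the power using $H_1,\dots,H_q$. A coordinate $u$ is *still* if no copy hops into it, *common* if all copies do, and *split* otherwise. In the last two cases, let $v$ be its matching partner.

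Fix which copies hop at each coordinate, with $l$ common and $m$ split coordinates. Also fix the vertices at all non-split coordinates. Let $\mathbb E'$ be the expectation of the sum over the split pairs $(u,v)$, restricted to the event that all $l+m$ pairs lie in $\mathcal N_t$. Write each term as $W\Psi$, where $W$ is the product of the $w$-factors and $\Psi$ is the product of the $\psi$-factors.

Some copy contains at least $m/q$ split edges. Since $\nu q\ge1$, $W^q$ is at most the square of that copy's $w_t$. Apply (2) and (3), with $U$ consisting of $B^c$, the common edges and the marked edges. Each remaining split pair has at most $n$ choices. Therefore

$$\mathbb E'W^q\le(2p)^l\,n^m(CJ_1/n)^{m/q}.$$

Next we use Finner's inequality [16]. It states that $\mathbb E\prod_a\Psi_a\le\prod_a\|\Psi_a\|_{q-1}$ for nonnegative functions of independent variables, provided each variable occurs in at most $q-1$ of the functions. Each vertex of a split pair occurs in at most $q-1$ copies. Since $2np\le1$, Lemma 2 gives

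$$\mathbb E'\Psi^{q/(q-1)}\le(2p)^l\,n^m\big(\operatorname{avg}\psi_t^q\big)^{q/(q-1)},$$

where the average is over the $m$ split coordinates. Hölder's inequality now yields

$$\mathbb E'W\Psi\le(2p)^l(CJ_1/n)^{m/q^2}\,n^m\operatorname{avg}\psi_t^q.$$

Sum over the other vertices and the patterns. Each coordinate contributes at most $1+2np+2^q(CJ_1/n)^{1/q^2}\le1+3np$. Dividing by $k!$ and summing over $k$ proves (4). Finally, iterate over the rounds and use $Knp=O(\log n)$. □

**Lemma 5.** There is $\gamma>0$, depending only on $\mu_1$ and $D_1$, such that histories with $\ell\le\gamma j\log n$ contribute at most $n^{-(1-\mu_1)j/2}$ to $\mathbb EV_j$.

**Proof.** Fix $\vartheta\in(0,1)$. Let $y_t(S)$ sum over initial segments ending at $S$ that never exceed $2j$ particles. Use the weight $\operatorname{wt}$, multiplied by $\vartheta$ per hop and by $n/(s\log n)$ per annihilation. Put $\Phi_t=\sum_S(j/s)^{|S|/2}y_t(S)$, so that $\Phi_{t_0}\le1$.

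Fix $S_{t-1}$, the matching, the hops $H$ and the annihilations. Apply (2) and (3), with $U$ consisting of $H$ and the marked edges. In expectation, the sum over creations replaces $|w_t(B_t)|^\sigma$ by at most

$$|\xi_H|^\sigma\exp(Cn^\nu J_1j/s)\le|\xi_H|^\sigma e^{j/K}.$$

By Lemma 2, the hops then contribute a factor at most $(1+\vartheta\Delta)^{2j}$. The annihilations contribute at most

$$\exp\Big(2j^2\cdot\frac sj\cdot\frac n{s\log n}\cdot\frac\Delta{\alpha^2n}\Big)=e^{O(j/K)}.$$

Thus $\mathbb E\Phi_K\le e^{O(j)}n^{2\vartheta D_1j}$. The required contribution is at most $\vartheta^{-\gamma j\log n}(s\log n/n)^j\,\mathbb E\Phi_K$. Choose $\vartheta$, and then $\gamma$, sufficiently small. □

The next lemma is where the value of $\mu^*$ enters.

**Lemma 6.** Summing over histories with $j$ annihilations, $\mathbb E\sum\theta_1^{2\ell}\operatorname{wt}\le n^{5\nu j}$.

**Proof.** *Types.* Each particle follows a trajectory from its creation, or from $S_{t_0}$, to its annihilation. Link two trajectories when they are created together or annihilated together. Each has at most one link of each kind, so the link graph is bipartite. Choose a bipartition whose second class contains at most half of the hops. Then $\theta_1^{2\ell}\le\prod\theta_1^{4r}$, where the product is over second-class trajectories and $r$ is the number of hops of each.

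Let $r^*$ be the least integer with $\theta_1^{4r^*}\le n/s^2$. A second-class particle with fewer than $r^*$ hops in total has *type* equal to its number of hops so far. All other particles have type $\infty$. There are $O(\log n)$ types. Put $\kappa(r)=\theta_1^{4r}$, $\kappa(\infty)=n/s^2$ and $z=n^{-2\nu}$.

Let $y_t(S)$ sum over typed initial segments ending at $S$ that never exceed $2j$ particles. Use the weight $\operatorname{wt}$ and the following rules:

- Initial types are arbitrary.
- A hop preserves type $\infty$ and raises a finite type by one. Type $r^*-1$ cannot hop.
- A creation produces types $(\infty,0)$ or $(\infty,\infty)$, and has extra weight $z$.
- An annihilation requires types $(\infty,\tau)$, and has extra weight $z\kappa(\tau)$.

The sum in the lemma is at most $z^{-2j}y_K(\emptyset)$.

*The potential.* Put $v_t(\infty)=v_t(r^*)=0$ and, for $r<r^*$,

$$v_t(r)=\frac sn\sum_{0\le h<r^*-r}\theta_1^{4(r+h)}\binom{K-t}h\Delta^h.$$

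Pascal's identity gives $v_{t-1}(r)=v_t(r)+\Delta v_t(r+1)$.

If $h=\rho\log n<r^*$, then $\frac12+2\rho\log\frac1{\theta_1}<\mu_1$. By (1), it follows that

$$\frac{(D_1\theta_1^4\log n)^h}{h!}\le n^{\rho\log(eD_1\theta_1^4/\rho)}\le n^{1-\mu^*(D_1,\theta_1)}.$$

Consequently $v_t(r)\le n^{-2\nu}$. The weights $\omega_t(\tau)=j/s+v_t(\tau)$ therefore satisfy

$$\max\Big\{\frac js,\ \frac sn\kappa(\tau)\Big\}\le\omega_t(\tau)\le2n^{-2\nu}.\tag{5}$$

For a typed set $I$, let $\omega_t(I)$ be the product of its particle weights. Define

$$Y_t(O)=\sum_I\omega_t(I)\,y_t(O\cup I),\qquad\Phi_t=\sum_OY_t(O)^q.$$

Both $y_t$ and $Y_t$ vanish when a vertex is repeated. Particles in $O$ are called *outer*, and those in $I$ are called *inner*. We shall prove

$$\mathbb E[\Phi_t\mid\mathcal F_{t-1}]\le e^{O(j/K)}(1+3\Delta)^{2j}\Phi_{t-1}.\tag{6}$$

Since $\Phi_{t_0}\le(C\log n)^{2jq}$ and $y_K(\emptyset)^q\le\Phi_K$, this gives $\mathbb Ey_K(\emptyset)\le n^{\nu j}$ and proves the lemma.

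*Step 1: using the memory bound.* Fix $O$ and expand $Y_t(O)$ over round $t$. For each inner particle that has just hopped, split its weight into $j/s$ and $v_t$. Partition the hops and creations as follows:

- $B_0$ contains the edges meeting $O$.
- $B_1$ contains the inner hops given weight $j/s$, and the creations of two inner particles.
- $B_2$ contains the inner hops given weight $v_t$.

Each creation in $B_1$ also has weight at most $j/s$, summed over its types.

Let $U$ contain the marked edges and the edges meeting $O$. Include each other matching edge independently with probability $1-1/K$. Averaging (2) gives

$$|w_t(B_0\cup B_1\cup B_2)|^\sigma\le e^{4j/K}K^{|B_1|}\,\mathbb E\big[\mathbf 1_{\{B_2\subseteq U,\ B_1\cap U=\emptyset\}}|\xi_{B_0\cup B_2}|^\sigma|w_t^U(B_1)|^\sigma\mid\mathcal H_t\big].$$

Let $P$ be the typed set of sources of the hops in $B_1$. Each edge of $B_1$ has $O(\log n)$ choices of role, direction and type. Hence the sum over $B_1$ is at most $\Gamma$ times a maximum over $P$ with weight $\chi^{|P|}$, where

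$$\Gamma=\sum_{B_1\cap U=\emptyset,\ |B_1|\le3j}(n^\nu j/s)^{|B_1|}|w_t^U(B_1)|^\sigma.$$

Under the conditioning in (3), $\|\Gamma\|_q\le\exp(Cn^{2\nu}J_1j/s)\le e^{j/K}$.

Let $O'\subseteq O$ consist of the outer particles that were not just created. The matching and $O\setminus O'$ determine the creation edges meeting $O$. Their weight is at most $(2^c\sqrt z)^{|O\setminus O'|}\le(\chi/K)^{|O\setminus O'|}$. Thus the sum over $O'$ is at most $e^{2j/K}$ times a maximum with weight $\chi^{|O\setminus O'|}$.

Define $Z(O',P)$ to be the remaining sum. It runs over hops into $O'$ and over an inner set $I_0$ before the round. Each particle of $I_0$ stays, makes a $B_2$-hop, or is annihilated. A term is $y_{t-1}$ of the source configuration, including $P$, multiplied by these factors:

| Event | Factor |
|---|---|
| Hop into $O'$ along $e$ | $X_e$ |
| Inner particle of type $\tau$ stays | $\omega_t(\tau)$ |
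| Inner hop along $e$, with new type $\tau$ | $v_t(\tau)X_e$ |
| Annihilation of types $(\infty,\tau)$ along $e$ | $z\kappa(\tau)X_e/\alpha^2$ |

The edges in a term are disjoint. Outer hops start outside $O'$, and the other edges avoid $O'$.

In the bound obtained so far, all these edges lie in $U$. After Jensen's inequality we may therefore integrate out $\Gamma^q$ using (3), and then drop this restriction. Replace the $q$th power of each maximum by the sum of $q$th powers. Summing over the created outer particles costs at most $\exp(O(n\log n)\chi^q)\le e^{1/K}$. We obtain

$$\mathbb E[\Phi_t\mid\mathcal F_{t-1}]\le e^{O(j/K)}\sum_{O',P}\chi^{q|P|}\,\mathbb E\big[Z(O',P)^q\mid\mathcal F_{t-1}\big].\tag{7}$$

The polynomial $Z$ has nonnegative coefficients and degree at most $3j$. By Lemma 2, we may replace $X$ by $\tilde X$.

*Step 2: inner edges.* Condition on the variables of pairs meeting $O'$, and write $Z=\sum_Ec_E\prod_{e\in E}\tilde X_e$ in the other variables. Integrating one factor at a time, as in [17], gives

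$$\mathbb EZ^q\le\Big(\max_{|F|\le3qj}\sum_Ec_E\,4^{c|E\cap F|}\,(\Delta/n)^{|E\setminus F|}\Big)^q.\tag{8}$$

Indeed, the other factors involve at most $3qj$ variables. We bound those variables by $4^c$ and average the rest.

An edge in $E\cap F$ has weight $O(n^{-2\nu})$, has $O(\log n)$ choices of role and types, and fixes at most two source particles. Let $P'$ be the set of these particles. The sum over $E\cap F$ is at most $(1+n^{-\nu})^{3qj}$ times a maximum over $P'$ with weight $\chi^{|P'|}$.

For a remaining inner particle, staying and hopping have total weight at most $\omega_{t-1}(\tau)$, by the recursion for $v_t$. By (5), a remaining annihilation has weight at most $z\Delta/(\alpha^2j)$ times $\omega_{t-1}(\infty)\omega_{t-1}(\tau)$. There are at most $2j^2$ possible pairs in $I_0$, so annihilations cost a factor at most $\exp(2jz\Delta/\alpha^2)\le e^{j/K}$.

It follows that (8) is at most

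$$e^{O(j/K)}\sum_{P'}\chi^{q|P'|}\big[\mathsf T^{\otimes|O'|}Y_{t-1}(\,\cdot\,\cup P\cup P')\big](O')^q,\tag{9}$$

where

$$(\mathsf Th)(u,\tau)=h(u,\tau)+\sum_v\tilde X_{uv}\,h(v,\tau^-).$$

Here $r^-=r-1$ and $\infty^-=\infty$, and the sum is absent for type $0$. Different particles of $O'$ use disjoint families of variables. By adding independent variables, we may let $v$ range over all vertices and use independent copies of $\mathsf T$ in the different coordinates.

*Step 3: outer edges.* For every $h\ge0$, we claim that

$$\sum_{u,\tau}\mathbb E(\mathsf Th)(u,\tau)^q\le(1+3\Delta)\sum_{u,\tau}h(u,\tau)^q+n^{-2}\Big(\frac1{2j}\sum_{u,\tau}\omega_{t-1}(\tau)h(u,\tau)\Big)^q.\tag{10}$$

Write $h_\tau=h(\cdot,\tau)$, and use norms for the uniform measure on vertices. Expand the $q$th power, group equal summands, and average over $u$. Terms with a single group contribute at most $\|h_\tau\|_q^q+\Delta\|h_{\tau^-}\|_q^q$. The others contribute at most $C(\|h_\tau\|_{q-1}^q+\|h_{\tau^-}\|_{q-1}^q)$.

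Interpolation between $L^1$ and $L^q$, followed by Young's inequality, gives

$$C\|h_\tau\|_{q-1}^q\le\Delta\|h_\tau\|_q^q+K^{C_q}\|h_\tau\|_1^q,$$

where $C_q$ depends only on $q$. Now sum over $\tau$. Since $\omega_{t-1}\ge j/s$ and $2K^{C_q}n(2s/n)^q\le n^{-2}$, we obtain (10).

Order $O'$ and apply (10) successively to its $k\le2j$ coordinates. The weighted sum in its last term commutes with the operators in the other coordinates. Moreover,

$$\sum_{u,\tau}\omega_{t-1}(\tau)\,Y_{t-1}\big(O\cup\{(u,\tau)\}\big)\le2j\,Y_{t-1}(O).$$

After dividing by $k!$ and summing over $k$, we get

$$\sum_{O'}\mathbb E\big[\mathsf T^{\otimes|O'|}Y_{t-1}(\,\cdot\,\cup P\cup P')\big](O')^q\le e^{n^{-2}}(1+3\Delta)^{2j}\sum_{O''}Y_{t-1}(O''\cup P\cup P')^q.$$

Summing over $P$ and $P'$ in (7) and (9) costs at most $(1+2\chi^q)^{2j}$. This proves (6). □

**Lemma 7.** There is $c_0>0$ such that $\mathbb E|R_{t_0}\varphi-\hat\varphi(\emptyset)|\le n^{-c_0\max(i,1)}$, uniformly in $t_0$, $i$ and $\varphi$.

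**Proof.** Lemmas 5 and 6 give

$$\mathbb EV_j\le n^{-(1-\mu_1)j/2}+n^{-2\gamma\log(\theta_1/\theta)j+5\nu j}.$$

Recall that $\gamma$ is fixed before $\nu$, and $\nu$ before $q$. Lemmas 3 and 4 therefore give $\mathbb E|f_j|\le n^{-2c_0j}$ for some $c_0>0$. Sum over $j\ge\max(i,1)$. □

**Proof of Theorem 1.** Put $e_0=1$ and $e_t=Q\big(g_t(1-Q)F_{t-1}\big)$ for $t\ge1$. Since $QF_t=Qg_tQF_{t-1}+e_t$, we have

$$\hat F_K(\emptyset)=\sum_{t=0}^KR_te_t.$$

Lemma 7 shows that $R_0e_0\to1$ in $L^1$. All the functions involved have only even degrees.

Let $\mathcal E_t$ be the event that the observed messages $M_1,\dots,M_t$ have null probability at least $e^{-J}$ given the public data. These events are adapted and decreasing, and $\Pr(\mathcal E_K^c)\le(2/e)^J$. On $\mathcal E_t$ we have $\|g_t\|_\infty\|F_{t-1}\|_\infty\le e^J$, and hence $\|e_t\|_2\le e^J$. By Lemma 7, the parts of all the $e_t$ of degree greater than $\varepsilon J/16$ contribute $o(1)$ in expectation on $\mathcal E_K$.

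Now fix $S$ with $|S|\le\varepsilon J/16$. Jensen's inequality and orthogonality of the $\xi_B$ give

$$\mathbb E[\hat e_t(S)^2\mid\mathcal F_{t-1}]\le\sum_{|S'|>J}\hat F_{t-1}(S')^2\ \mathbb E\,\#\{\text{forests }B\subseteq\mathcal C_t:\partial B=S\triangle S'\}.$$

Write $|S\triangle S'|=2m$, so that $m\ge J/4$. Such a forest is a union of $m$ edge-disjoint paths pairing its odd vertices. The expected count is therefore at most

$$(2m-1)!!\,(2p)^m\le(np)^m\le n^{-\varepsilon J/8}.$$

There are at most $(n+1)^{\varepsilon J/16}$ choices of $S$, and $\|F_{t-1}\|_2\le e^J$ on $\mathcal E_{t-1}$. Thus, on this event, the low-degree part of $e_t$ has expected squared norm $n^{-\Omega(J)}$. Lemma 7 shows that these parts also contribute $o(1)$ in total.

Hence $\hat F_K(\emptyset)\to1$ in probability. This variable is nonnegative and has mean one, so the convergence holds in $L^1$. It is the likelihood ratio of the public data and all messages, which determine the output. □

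### 7.2. Proof of Theorem 2

Assume $\mu<1$. Put $D_\eta=(1-\eta)^2D$ and $L=\rho\log(eD_\eta/\rho)$. We choose the constants so that

$$\rho<D_\eta\theta^4,\qquad\zeta+L<\mu,\qquad\zeta+2L-4\rho\log(1/\theta)>1.\tag{11}$$

To see that this is possible, first take $\eta=0$ and the minimizer $\rho$ in (1). The first term of (1) equals $\mu^*$ and the second is at most $\mu^*$, so $L\le\mu^*$. The choice $\zeta=(\mu+\mu^*)/2-L>0$ satisfies the last two inequalities. Now decrease $\rho$ slightly and take $\eta$ small.

Conditions (11) are open in $(D,\theta)$, so it suffices to prove consistency whenever they hold. The memory bound follows from the cap on the forest size. Put

$$d'=(1-\eta)d,\qquad h=d'T,\qquad N=h^r/r!=n^{L+o(1)},\qquad m=\theta^rN.$$

By (11), $\theta^{2r}\ge n^{-(\mu-1/2)}$ and $m^2/N\ge\theta^{-2r}$.

**Lemma 8.** Let $N_o=|U_o|$ and $W_o=x_o\sum_{u\in U_o}x_u$. With high probability,

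$$RN^2/2\le\sum_oN_o^2\le RN^2\log n,\qquad Rm^2/2\le\sum_oW_o^2\le Rm^2\log n.$$

The first assertion also holds under $P_{D,0}$.

**Proof.** Condition on labels with $|\sum_ux_u|\le\sqrt n\log n$, and use the filtration generated by the forest. Let $N_k(t)$ be the size of level $k$ of one tree. Let $W_k(t)$ be its label sum multiplied by the root label, and let $Y(t)$ be the label sum of the free vertices.

A given forest history imposes independent conditions on the pairs. For a pair that is not a forest edge, the condition has probability $1-O(d/n)$. Hence an eligible pair $uv$ is attached at rate

$$\frac{d'}{n_f}(1+\theta x_ux_v)(1+O(d/n)).$$

Put $\delta=(1-\mu)/4$. Stop if the size cap is reached or if $|Y|>\theta^rn^{1-\delta}$. For the analysis, continue thereafter as an exact branching process on new vertices, with rate $d'$ and parent–child label correlation $\theta$.

Write $Z_k=N_k$ when $\vartheta=1$, and $Z_k=W_k$ when $\vartheta=\theta$. In both cases,

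$$\mathrm dZ_k=\big(\vartheta d'Z_{k-1}+O(d\theta^rn^{-\delta}N_{k-1})\big)\,\mathrm dt+\mathrm d\mathcal M_k.$$

The martingales for different levels or trees are orthogonal, since they have no common jumps. Their quadratic variation rates are at most $2d'N_{k-1}$. Also $\mathbb EN_k(t)\le2(d't)^k/k!$.

Solving the linear system gives

$$Z_k(t)=\frac{(\vartheta d't)^k}{k!}+\sum_{i=1}^k\int_0^t\frac{(\vartheta d'(t-u))^{k-i}}{(k-i)!}\,\mathrm d\mathcal M_i(u)+\operatorname{err}_k(t).$$

For $k\le r$ and $t\le T$, the variance of the martingale term is at most

$$4\sum_{i=1}^k\frac{\vartheta^{2(k-i)}h^{2k-i}(2k-2i)!}{(k-i)!^2\,(2k-i)!}\le4\Big(\frac{(\vartheta h)^k}{k!}\Big)^2\sum_{i\ge1}\Big(\frac k{\vartheta^2h}\Big)^i\le C\Big(\frac{(\vartheta h)^k}{k!}\Big)^2.$$

The last step uses $k\le\theta^4h$.

Birth rates are within a factor $1\pm n^{-\delta}$ of $d'$. Therefore $\sum_iN_{i-1}(u)(d'(t-u))^{k-i}/(k-i)!$ is at most twice the conditional expectation of $N_{k-1}(t)$ at time $u$. It follows that

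$$\|\operatorname{err}_k(t)\|_2\le Cd\theta^rn^{-\delta}\|N_{k-1}(t)\|_2.$$

Induction on $k$ gives $\|N_k(t)\|_2\le Ch^k/k!\le CN$. Hence the error terms are $o(m)$ in $L^2$, and $\|W_k(t)\|_2\le Cm$.

These bounds show that stopping has probability $o(1)$. The expected forest size is $O(RN\log n)$, which is polynomially below the cap. For the forest's label sum, integrate the absolute drift and apply Doob's inequality to the martingale. Its expected maximum absolute value is at most

$$(\log n)^{O(1)}\big(Rm+\sqrt{RN}\big)=o(\theta^rn^{1-\delta}).$$

The initial imbalance $\sqrt n\log n$ is also $o(\theta^rn^{1-\delta})$.

Since $R\to\infty$, orthogonality between trees gives $\sum_oN_o=(1+o_P(1))RN$ and $\sum_oW_o=(1+o_P(1))Rm$. Cauchy–Schwarz gives the lower bounds in the lemma, and Markov's inequality gives the upper bounds. Under $P_{D,0}$, the argument for $N_k$ needs no condition on labels. □

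**Proof of Theorem 2.** Condition on the labels and the forest history up to time $T$. The pairs inside the sets $U_o$ arrive after $T$ independently, with probabilities

$$\eta\,\frac dn(1+\theta x_ux_v)(1+O(d/n)).$$

The conditional variance of $Z$ is at most its conditional mean. Separately, $E=\eta\frac dn\binom n2(1+O_P(n^{-1/2}))$. Consequently,

$$\frac Z{Z_0}-1=\theta\,\frac{\sum_o(W_o^2-N_o)}{\sum_oN_o(N_o-1)}+O_P\Big(n^{-1/2}+\sqrt{\frac n{RN^2}}\Big).$$

By Lemma 8 and $m^2/N\ge\theta^{-2r}$, the first term is $\theta^{2r}n^{o(1)}$ with high probability. By (11), the error is smaller than $\theta^{2r}$ by a positive power of $n$. Since $r=\Theta(\log n)$, we obtain $\hat\theta\to\theta$ in probability. Also $\hat D\to D$ in probability, so $(\hat a,\hat b)$ is consistent.

Under $P_{D,0}$ the first term vanishes. Thus $\hat\theta\le\theta-c'$ with high probability, for some constant $c'>0$. Thresholding at $\theta-c'/2$ gives the required test. □
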